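\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
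\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\rb}{\mathrm{rb}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}

\title[A short convergence proof for the Taylor-RBM]{The Taylor-Reduced Basis Method for Parametric Hermitian Eigenvalue Problems: A Short Proof of Local Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Taylor-reduced basis method approximates a spectral projector of a parametric Hermitian matrix by a Rayleigh--Ritz step. Its trial space is spanned by the ranges of the derivatives of that projector, up to order $n$, at a reference point. For a $\mathrm{C}^{n+1}$ family whose $M$ lowest eigenvalues are separated from the others at this point, Stamm and Zeng proved local convergence of order $n+1$ for the associated projector and of order $2n+2$ for the Ritz-value sum, with explicit leading constants. We give a short self-contained proof of their result, constants included. We write the eigenvalue equation in a basis of Ritz vectors and estimate one block by a norm and the other by a trace. This also removes the quasi-optimality factor from the Ritz-value constant.
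\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fix integers $1\le M<N$ and $n\ge0$ and a reference parameter $\bmu_0\in\mathbb{R}^d$. For $\bmu$ near $\bmu_0$, let $\bA(\bmu)\in\mathbb{C}^{N\times N}$ be Hermitian, with eigenvalues $\lambda_1(\bmu)\le\dots\le\lambda_N(\bmu)$ repeated according to multiplicity. We work under the hypotheses
\begin{equation}\label{eq:hyp}
\bA \text{ is of class } \mathrm{C}^{n+1} \text{ near } \bmu_0
\qquad\text{and}\qquad
\lambda_M(\bmu_0)<\lambda_{M+1}(\bmu_0).
\end{equation}
The $M$ lowest eigenvalues may be multiple and may cross each other. Their total eigenprojector $\bP(\bmu)$ is nevertheless of class $\mathrm{C}^{n+1}$ near $\bmu_0$, and we write $\bP^{(\bbeta)}$ for its Taylor coefficients at $\bmu_0$.

The \emph{Taylor-reduced basis method} (Taylor-RBM) of Stamm and Zeng \cite{SZ26} is given by
\begin{equation}\label{eq:method}
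\cV_n\coloneqq\spn\{\ran\bP^{(\bbeta)}:|\bbeta|\le n\},
\qquad
\bQ_\rb(\bmu)\in\argmin_{\substack{\bQ\in\Gr(M,N)\\ \ran\bQ\subseteq\cV_n}}\tr\bigl(\bA(\bmu)\bQ\bigr),
\end{equation}
where $\Gr(M,N)$ is the set of orthogonal projectors of rank $M$ on $\mathbb{C}^N$. Their main result \cite[Lem.~4.2, Thms.~4.3 and~4.5]{SZ26} says that, under \eqref{eq:hyp}, the method is locally well posed and the error $\bDelta\coloneqq\bQ_\rb-\bP$ satisfies
\[
\|\bDelta(\bmu)\|=\cO(|\bmu-\bmu_0|^{n+1})
\qquad\text{and}\qquad
\tr\bigl(\bA(\bmu)\bDelta(\bmu)\bigr)=\cO(|\bmu-\bmu_0|^{2n+2}).
\]
It also contains a pointwise quasi-optimality estimate and bounds for both leading constants. Our goal is to obtain all these estimates from one matrix identity.

The mechanism is easy to describe. Freeze $\bmu$, write the target eigenpairs as $\bA\bU=\bU\bLambda$, and let $\bPi_n^\perp$ be the orthogonal projector onto $\cV_n^\perp$. If the columns of $\bW$ are Ritz vectors and $\bTheta$ is the diagonal matrix of their Ritz values, then the overlap $\bX=\bW^*\bU$ satisfies
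\begin{equation}\label{eq:idea}
\bX\bLambda-\bTheta\bX=\bW^*\bA\bPi_n^\perp\bU .
\end{equation}
The factor $\bPi_n^\perp\bU$ is of order $n+1$ by the choice of $\cV_n$. For the \emph{discarded} Ritz vectors, the spectrum of $\bTheta$ lies above that of $\bLambda$, so $\bX$ is of order $n+1$ as well. This gives the eigenspace estimate. For the \emph{retained} Ritz vectors, $\bX$ is square and invertible, and $\bX\bLambda\bX^{-1}$ has the same trace as $\bLambda$. The residual $\bW^*\bA\bPi_n^\perp$ is now a second factor of order $n+1$. This gives the Ritz-value estimate.

\subsection{Literature review and state-of-the-art}

Reduced spaces built from derivatives of eigenvectors are related to \emph{eigenvector continuation} in physics \cite{FHI18}. Garrigue and Stamm \cite{GS24} analyzed such spaces for analytic one-parameter families of self-adjoint operators, using error representations with partial inverses and remainder estimates. Their setting includes unbounded operators and interior clusters, which we do not treat.

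The multivariate theorem under finite regularity is due to \cite{SZ26}. There, the eigenspace bound is derived from a Sylvester equation with the help of two quoted results, a bound for its solution and a norm identity for pairs of projectors. The Ritz-value bound takes four more steps: a trace identity that is quadratic in $\bDelta$ (Lem.~2.5), a structure lemma for the first derivatives at which two projector-valued maps differ (Lem.~3.7), a differentiated Sylvester equation for these derivatives (Lem.~4.4), and the estimation of a double Taylor sum (proof of Thm.~3.12).

For a fixed matrix, identity \eqref{eq:idea} and the inequalities that we draw from it belong to classical Rayleigh--Ritz theory. The eigenspace bound goes back to Saad \cite{Saa80}, with extensions to invariant subspaces by Knyazev \cite{Kny86,Kny97}, Stewart \cite{Ste01} and Ovtchinnikov \cite{Ovt06}. We prove it by the shift and triangle inequality used by Davis and Kahan \cite{DK70}. For $M=1$, our trace estimate is essentially the inequality of Knyazev \cite{Kny97}. For clusters, it is a bound of the mixed type studied by Sun \cite{Sun91} and by Zhu and Knyazev \cite{ZK17}. It can be deduced from \cite[Thm.~4.1]{ZK17}, whose proof also inverts the overlap matrix. That proof uses majorization, which is not needed for a trace.

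\subsection{Contributions}
Under the hypotheses \eqref{eq:hyp}, we obtain the following.
\begin{itemize}
\item We prove the full convergence theorem of \cite{SZ26} from \eqref{eq:idea} and the textbook facts in Section~\ref{sec:notation}. The eigenspace part follows the classical mechanism, with a few lines in place of the two quoted results. The main simplification is in the Ritz-value part, where one trace of the same identity replaces the four steps listed above.
\item The Ritz-value constant of \cite{SZ26} remains valid without its quasi-optimality factor; see Theorem~\ref{thm:main}. Example~\ref{ex:sharp} shows that this factor can be arbitrarily large, and that the constants in \eqref{eq:main2} and \eqref{eq:main3} are attained for $d=M=1$ and every $n\ge1$.
\end{itemize}
The assembly algorithm of \cite{SZ26} and its analysis of the corrected Taylor polynomial are separate results, which we neither use nor revisit.

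\subsection{Organisation of the manuscript}
Section~\ref{sec:RR} proves both error bounds for a fixed matrix. Section~\ref{sec:RBM} inserts the Taylor expansion and discusses the constants. Section~\ref{sec:conclusion} contains closing comments.

\subsection{General notations and standard facts}\label{sec:notation}
We write $\|\cdot\|$ for the spectral norm, and $|\cdot|$ for the Euclidean norm of a vector or the length of a multi-index. We set $[\bA,\bX]\coloneqq\bA\bX-\bX\bA$, and $\bQ^\perp\coloneqq\bI-\bQ$ for an orthogonal projector $\bQ$. The Taylor coefficients of a matrix function $\bF$ are $\bF^{(\bbeta)}\coloneqq\partial^{\bbeta}\bF(\bmu_0)/\bbeta!$. We use three standard facts.

\begin{enumerate}
\item[(F1)] \emph{Interlacing} \cite[Chap.~10]{Par98}. The $k$-th smallest eigenvalue of the compression of a Hermitian matrix to a subspace is at least the $k$-th smallest eigenvalue of the matrix.

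\item[(F2)] \emph{Isolated clusters} \cite{Fan49}, \cite[Chap.~2]{Kat76}. Let $\bH(\bmu)$ be a Hermitian $\mathrm{C}^{n+1}$ family. Its ordered eigenvalues are continuous. If the $M$-th and the $(M+1)$-st differ at $\bmu_0$, then near $\bmu_0$ the spectral projector of the lowest $M$ is of class $\mathrm{C}^{n+1}$, and it is the only minimizer of $\tr(\bH(\bmu)\bQ)$ among orthogonal projectors $\bQ$ of rank $M$. This fact is already needed to formulate the method.

\item[(F3)] \emph{Taylor's theorem.} A matrix function $\bF$ of class $\mathrm{C}^{n+1}$ is $\cO(|\bmu-\bmu_0|^{n+1})$ if and only if $\bF^{(\bbeta)}=\mathbf{0}$ for all $|\bbeta|\le n$. In that case,
\[
\|\bF(\bmu)\|\le\Bigl(\sum_{|\bbeta|=n+1}\|\bF^{(\bbeta)}\|+o(1)\Bigr)|\bmu-\bmu_0|^{n+1}
\qquad\text{as }\bmu\to\bmu_0 .
\]
\end{enumerate}

\section{The Rayleigh--Ritz method for a fixed matrix}\label{sec:RR}

In this section, $\bA$ is a single Hermitian matrix with eigenvalues $\lambda_1\le\dots\le\lambda_N$ and $\lambda_M<\lambda_{M+1}$. Let $\bPi$ be the orthogonal projector onto a subspace $\cV$ of dimension $r\ge M$. The Ritz values $\theta_1\le\dots\le\theta_r$ and the Ritz vectors are the eigenvalues and eigenvectors of the compression $\bPi\bA|_{\cV}$. Put
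\begin{gather*}
\bLambda\coloneqq\diag(\lambda_1,\dots,\lambda_M),\\
\bTheta_1\coloneqq\diag(\theta_1,\dots,\theta_M),\qquad
\bTheta_2\coloneqq\diag(\theta_{M+1},\dots,\theta_r).
\end{gather*}
Choose $\bU\in\mathbb{C}^{N\times M}$ with orthonormal columns, and an orthonormal basis $(\bW_1\ \bW_2)$ of $\cV$, such that
\begin{equation}\label{eq:eig}
\bA\bU=\bU\bLambda
\qquad\text{and}\qquad
\bPi\bA\bW_j=\bW_j\bTheta_j\quad(j=1,2).
\end{equation}
We compare the eigenprojector $\bP\coloneqq\bU\bU^*$ with the Ritz projector $\bQ\coloneqq\bW_1\bW_1^*$ in terms of
\begin{equation}\label{eq:const}
\begin{aligned}
\varepsilon&\coloneqq\|\bPi^\perp\bP\|=\|\bPi^\perp\bU\|, &\qquad
\rho&\coloneqq\|\bPi\bA\bPi^\perp\|,\\
\gamma&\coloneqq\theta_{M+1}-\lambda_M, &
C&\coloneqq\sqrt{1+\rho^2/\gamma^2}.
\end{aligned}
\end{equation}
By (F1), $\gamma\ge\lambda_{M+1}-\lambda_M>0$. If $r=M$, we set $C\coloneqq1$ and omit all matrices with index $2$.

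\begin{theorem}[Eigenspace and Ritz-value errors in terms of the projection error]\label{thm:RR}
In the above setting,
\begin{equation}\label{eq:RR1}
\|\bQ-\bP\|\le C\varepsilon .
\end{equation}
If $C\varepsilon<1$, then also
\begin{equation}\label{eq:RR2}
0\le\tr\bigl(\bA(\bQ-\bP)\bigr)\le\frac{M\varepsilon}{\sqrt{1-C^2\varepsilon^2}}\,\bigl\|[\bA,\bQ-\bP]\bigr\| .
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:RR2} contains the two small factors $\varepsilon$ and $\bQ-\bP$, which accounts for the doubling of the order.

\begin{proof}
Adding a real multiple of $\bI$ to $\bA$ changes neither side of \eqref{eq:RR1} or \eqref{eq:RR2}, so we assume $\lambda_1\ge0$. Set $\bX_j\coloneqq\bW_j^*\bU$. By \eqref{eq:eig}, we have $\bW_j^*\bA\bU=\bX_j\bLambda$ and $\bW_j^*\bA\bPi\bU=\bTheta_j\bX_j$. Subtracting gives
\begin{equation}\label{eq:key}
\bX_j\bLambda-\bTheta_j\bX_j=\bW_j^*\bA\bPi^\perp\bU\qquad(j=1,2).
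\end{equation}

\emph{The block $j=2$.} The right-hand side of \eqref{eq:key} equals $\bW_2^*(\bPi\bA\bPi^\perp)(\bPi^\perp\bU)$, and $\|\bLambda\|=\lambda_M$. Hence
\[
\theta_{M+1}\|\bX_2\|\le\|\bTheta_2\bX_2\|\le\lambda_M\|\bX_2\|+\rho\varepsilon,
\]
that is, $\|\bX_2\|\le\rho\varepsilon/\gamma$. Since $\bQ^\perp=\bW_2\bW_2^*+\bPi^\perp$, the matrix
\begin{equation}\label{eq:gram}
\bI_M-\bX_1^*\bX_1=\bU^*\bQ^\perp\bU=\bX_2^*\bX_2+\bU^*\bPi^\perp\bU
\end{equation}
has norm at most $C^2\varepsilon^2$. As $\bX_1$ is square, $\bI_M-\bX_1\bX_1^*=\bW_1^*\bP^\perp\bW_1$ has the same eigenvalues. Thus $\|\bQ\bP^\perp\|=\|\bQ^\perp\bP\|\le C\varepsilon$. The two terms of $\bQ-\bP=\bQ\bP^\perp-\bQ^\perp\bP$ have orthogonal ranges, so every $\bx\in\mathbb{C}^N$ satisfies
\[
|(\bQ-\bP)\bx|^2\le C^2\varepsilon^2\bigl(|\bP^\perp\bx|^2+|\bP\bx|^2\bigr)=C^2\varepsilon^2|\bx|^2 .
\]
This is \eqref{eq:RR1}.

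\emph{The block $j=1$.} Let $C\varepsilon<1$. By the bound on \eqref{eq:gram}, $\bX_1$ is invertible and $\|\bX_1^{-1}\|\le(1-C^2\varepsilon^2)^{-1/2}$. From $[\bA,\bP]=\mathbf{0}$, $\bQ\bPi^\perp=\mathbf{0}$ and $\bW_1^*\bQ=\bW_1^*$, we get
\[
\bW_1^*[\bA,\bQ-\bP]\,\bPi^\perp=-\bW_1^*\bA\bPi^\perp .
\]
Multiplying \eqref{eq:key} by $-\bX_1^{-1}$ on the right and taking the trace therefore yields
\begin{equation}\label{eq:trace}
\tr\bTheta_1-\tr\bLambda=\tr\bigl(\bW_1^*\,[\bA,\bQ-\bP]\,\bPi^\perp\bU\,\bX_1^{-1}\bigr).
\end{equation}
The left-hand side equals $\tr(\bA(\bQ-\bP))$ and is nonnegative by (F1). The matrix on the right has size $M\times M$, so its trace is at most $M$ times its norm. This gives \eqref{eq:RR2}.
\end{proof}

\section{Taylor-Reduced Basis Method}\label{sec:RBM}

We return to the family $\bA(\bmu)$. Let $\bPi_n$ be the orthogonal projector onto $\cV_n$, and let $r_n\coloneqq\dim\cV_n$. Since $\ran\bP(\bmu_0)\subseteq\cV_n$, we have $r_n\ge M$.

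\subsection{Well-posedness and convergence analysis}

Well-posedness follows, as in \cite{SZ26}, by applying (F2) to the reduced matrix.

\begin{lemma}[Well-posedness]\label{lem:wp}
Assume \eqref{eq:hyp}. For $\bmu$ near $\bmu_0$, the minimizer $\bQ_\rb(\bmu)$ in \eqref{eq:method} is unique and equals the Ritz projector of the $M$ lowest Ritz values. It is of class $\mathrm{C}^{n+1}$, and $\bQ_\rb(\bmu_0)=\bP(\bmu_0)$.
\end{lemma}

\begin{proof}
If $r_n=M$, the only admissible projector is $\bP(\bmu_0)$. Let $r_n>M$. At $\bmu_0$, the eigenvectors for $\lambda_1,\dots,\lambda_M$ lie in $\cV_n$, so they are Ritz vectors with the same values. The remaining vectors of an orthonormal Ritz basis are orthogonal to them, so their Ritz values are at least $\lambda_{M+1}>\lambda_M$. Hence (F2) applies to $\bV^*\bA(\bmu)\bV$, where the columns of $\bV$ form a fixed orthonormal basis of $\cV_n$, and all assertions follow.
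\end{proof}

Thus, for $\bmu$ near $\bmu_0$, Section~\ref{sec:RR} applies to $\bA(\bmu)$ and $\cV_n$, with $\bQ=\bQ_\rb(\bmu)$. Its constant $C$ becomes the quasi-optimality factor of \cite{SZ26},
\[
C_\rb(\bmu)\coloneqq
\begin{cases}
1 & \text{if } r_n=M,\\
\sqrt{1+\gamma(\bmu)^{-2}\|\bPi_n\bA(\bmu)\bPi_n^\perp\|^2} & \text{if } r_n>M.
\end{cases}
\]
Here $\gamma(\bmu)=\theta_{M+1}(\bmu)-\lambda_M(\bmu)$ is the distance between the target eigenvalues and the discarded Ritz values. It is positive and continuous, so $C_\rb$ is continuous. With $\bDelta=\bQ_\rb-\bP$ and $\bA_0\coloneqq\bA(\bmu_0)$, we further set
\begin{gather*}
S\coloneqq\sum_{|\bbeta|=n+1}\|\bPi_n^\perp\bP^{(\bbeta)}\|,
\qquad
T\coloneqq\sum_{|\bbeta|=n+1}\bigl\|[\bA_0,\bDelta^{(\bbeta)}]\bigr\|,\\
A_\rb^{(n+1)}\coloneqq\max_{|\bbeta|=n+1}\|\bA_0\bDelta^{(\bbeta)}\| .
\end{gather*}

\begin{theorem}[Eigenprojector and Ritz-value errors of the Taylor-RBM]\label{thm:main}
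Assume \eqref{eq:hyp}. For all $\bmu$ near $\bmu_0$,
\begin{equation}\label{eq:main1}
\|\bQ_\rb(\bmu)-\bP(\bmu)\|\le C_\rb(\bmu)\,\|\bPi_n^\perp\bP(\bmu)\| .
\end{equation}
The eigenprojector and the Ritz-value sum converge with orders $n+1$ and $2n+2$, respectively:
\begin{align}
\limsup_{\bmu\to\bmu_0}\frac{\|\bQ_\rb(\bmu)-\bP(\bmu)\|}{|\bmu-\bmu_0|^{n+1}}
&\le C_\rb(\bmu_0)\,S, \label{eq:main2}\\
\limsup_{\bmu\to\bmu_0}\frac{\bigl|\tr\bigl(\bA(\bmu)(\bQ_\rb(\bmu)-\bP(\bmu))\bigr)\bigr|}{|\bmu-\bmu_0|^{2n+2}}
&\le M\,T\,S. \label{eq:main3}
\end{align}
The last constant satisfies
\begin{equation}\label{eq:main4}
M\,T\,S\le 2M\binom{n+d}{d-1}A_\rb^{(n+1)}\,S .
\end{equation}
\end{theorem}

Estimates \eqref{eq:main1} and \eqref{eq:main2} are \cite[Thm.~4.3]{SZ26}. The bound in \cite[Thm.~4.5]{SZ26} is the right-hand side of \eqref{eq:main4} multiplied by $C_\rb(\bmu_0)\ge1$, so it follows from \eqref{eq:main3} and \eqref{eq:main4}.

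\begin{proof}
Write $h\coloneqq|\bmu-\bmu_0|$. Estimate \eqref{eq:main1} is \eqref{eq:RR1}. By the definition of $\cV_n$, the Taylor coefficients of $\bPi_n^\perp\bP$ vanish up to order $n$, so (F3) gives
\begin{equation}\label{eq:eps}
\varepsilon(\bmu)\coloneqq\|\bPi_n^\perp\bP(\bmu)\|\le(S+o(1))\,h^{n+1}.
\end{equation}
Together with \eqref{eq:main1} and the continuity of $C_\rb$, this proves \eqref{eq:main2}.

In particular, $\bDelta=\cO(h^{n+1})$. Hence $[\bA(\bmu)-\bA_0,\bDelta(\bmu)]=o(h^{n+1})$, and (F3) applies to the $\mathrm{C}^{n+1}$ function $[\bA_0,\bDelta]$. It follows that
\begin{equation}\label{eq:comm}
\bigl\|[\bA(\bmu),\bDelta(\bmu)]\bigr\|\le(T+o(1))\,h^{n+1}.
\end{equation}
Since $C_\rb(\bmu)\varepsilon(\bmu)\to0$, inserting \eqref{eq:eps} and \eqref{eq:comm} into \eqref{eq:RR2} proves \eqref{eq:main3}.

Finally, $T$ is a sum of $\binom{n+d}{d-1}$ terms. Each is at most $2A_\rb^{(n+1)}$, because $\bDelta^{(\bbeta)}\bA_0$ is the adjoint of $\bA_0\bDelta^{(\bbeta)}$. This proves \eqref{eq:main4}.
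\end{proof}

\begin{remark}[Larger trial spaces]
The proofs use only that the trial space is fixed and contains $\ran\bP^{(\bbeta)}$ for $|\bbeta|\le n$. They therefore also cover the enriched spaces of \cite[Rem.~4.6]{SZ26}, with all constants computed for the larger space.
\end{remark}

\subsection{Sharpness of the constants}

The following example is not needed for the proof. It shows how much is gained by removing the factor $C_\rb(\bmu_0)$.

\begin{example}[Equality in both asymptotic bounds]\label{ex:sharp}
Let $d=M=1$, $N=3$, $n\ge1$ and $\mu_0=0$. Fix $a\ge0$, abbreviate $t\coloneqq\mu^{n+1}$, and define $\bA(\mu)$ by
\[
\bx^*\bA(\mu)\bx=|x_2-\mu x_1+ax_3|^2+|x_3-tx_1|^2 .
\]
The lowest eigenvalue is $0$. It is simple, with eigenvector $\bu=(1,\mu-at,t)^\top$, so $\bP=\bu\bu^*/|\bu|^2$. In the standard basis $\be_1,\be_2,\be_3$, we have $\bP\be_1=\be_1+\mu\be_2+\cO(\mu^2)$ and $\be_3^*\bP=t\be_1^*+o(t)$. Hence $\cV_n=\spn\{\be_1,\be_2\}$ and $S=1$. The reference matrix and the reduced matrix are
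\[
\bA_0=\begin{pmatrix}0&0&0\\0&1&a\\0&a&1+a^2\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\mu^2+t^2&-\mu\\-\mu&1\end{pmatrix},
\]
which gives $\gamma(0)=1$ and $C_\rb(0)=\sqrt{1+a^2}$.

The reduced matrix has determinant $t^2$, and $\theta_2\to1$. Thus the Ritz-value error is $\theta_1=(1+o(1))t^2$. An associated Ritz vector is
\[
\bigl(1,\,\mu/(1-\theta_1),\,0\bigr)^\top=\bu+t\bz+o(t),
\qquad \bz\coloneqq(0,a,-1)^\top .
\]
Since $\bz\perp\be_1$, we obtain $\bDelta^{(n+1)}=\bz\be_1^*+\be_1\bz^*$, which has norm $\sqrt{1+a^2}$. Moreover, $\bA_0\bDelta^{(n+1)}=-\be_3\be_1^*$, so $T=A_\rb^{(n+1)}=1$.

Both sides of \eqref{eq:main2} therefore equal $\sqrt{1+a^2}$, and both sides of \eqref{eq:main3} equal $1$. The bound of \cite[Thm.~4.5]{SZ26} for the latter limit is $2\sqrt{1+a^2}$.
\end{example}

\section{Conclusion and outlook}\label{sec:conclusion}

For an isolated lowest cluster of a Hermitian $\mathrm{C}^{n+1}$ matrix family, both convergence estimates of the Taylor-RBM follow from the two blocks of \eqref{eq:key}. All matrix algebra takes place at a fixed parameter, and no matrix equation has to be differentiated. The Ritz-value constant improves because \eqref{eq:trace} contains the projection error $\bPi^\perp\bU$ itself in place of a second copy of $\bQ-\bP$.

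The ordering of the eigenvalues is used to secure and exploit the gap $\gamma$. Identity \eqref{eq:trace} needs only an invertible overlap matrix, so it may also be useful for interior clusters, where the separation of the discarded Ritz values has to be assumed.

\end{document}
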